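# Pathology Without Minimaxing: Probability Estimation on Deep P-games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*Probability estimation, also called product propagation, backs up evaluation function values as though they were independent probabilities. In Nau's experiments on P-games it removed the pathology of minimaxing, even with an evaluation function that merely counts favorable squares. We show that this cure fails on sufficiently deep P-games, for every fixed branching factor.*

*For the counting function we find, uniformly in the search depth, the limiting ratio between the advantage over guessing of a deep search and that of a depth 1 search. If the search ends an even number of moves before the end of the game, the ratio is at least 1. If the number is odd and at least 3, the ratio follows an explicit square-root law, and it reaches 0 when that number falls to about the logarithm of the game's length. The cause is a general one. For a fixed, finite-valued, imperfect evaluation, any error in its mean makes the advantage exponentially smaller than the best possible as the search deepens. With the correct mean, a positively correlated evaluation that is not confined to 0 and 1 loses only a constant factor. Multiplying the counting function by a constant at odd heights therefore removes the pathology in the limit.*

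## 1. Introduction

A game tree search is called pathological when looking further ahead makes a correct decision less likely. Minimaxing behaves this way on Pearl's board-splitting games, or P-games [10, 15]. Pearl proposed replacing the minimax rule by the product rule for independent probabilities. Nau [12] tested this procedure, which he called *probability estimation*, using the fraction $e_1$ of favorable squares as the evaluation function. On binary P-games of height up to 13 he found no pathology.

Later work supported the procedure in two ways. Tzeng and Purdom [16] justified it when the evaluations are exact conditional probabilities of a forced win. In a P-game the backed-up values are then exact as well. For inexact evaluations, Nau, Purdom and Tzeng [13] and Chi and Nau [7] compared it experimentally with minimaxing, often to its advantage. Abramson [1] reported that it had cured every pathology observed up to then. We know of no asymptotic analysis of the procedure with inexact evaluations, which is the case Nau tested.

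This paper asks whether the cure in Nau's experiment survives when the game is made longer. It does not. Let the game have branching factor $b$ and height $k$, let the search have depth $d$, and put $h=k-d$. Call the probability of a correct decision minus $\frac12$ the *advantage* of the search. We prove that as $k\to\infty$, uniformly over odd $h\ge3$, the advantage relative to that of a depth 1 search is

$$\sqrt{\max\{0,\;1-\kappa\,d\,b^{-h}\}}+o(1),$$

where $\kappa>0$ is an explicit constant depending on $b$. For fixed odd $h\ge3$ this ratio is exponentially small in $k$. For fixed even $h\geq 2$ it tends to an explicit constant greater than 1. Thus one extra level of search can destroy almost all of the advantage.

The reason is that $e_1$ has the correct mean at even heights and the wrong mean at odd heights. We prove a corresponding theorem for general finite-valued evaluations at a fixed horizon. It shows that the refinement $e_2$ of $e_1$ suggested by Pearl in [12] is pathological at every sufficiently large fixed $h$, of either parity. It also leads to a simple repair of $e_1$.

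The closest mathematical work concerns directed polymers on diamond lattices. Alberts, Clark and Kocić [3] and Alberts and Clark [2] found a threshold at which the variance of the partition function blows up, and proved a central limit theorem below it. Our Lemma B.2 is the analogue of their calculation for the product rule. A large variance says nothing by itself about the quality of a decision, so the results beyond the threshold and at fixed horizon need other arguments.

Section 2 fixes notation. Section 3 states the general theorem, and Section 4 gives the law for $e_1$. Section 5 examines two modifications of $e_1$, and Section 6 discusses the results. The longer proofs are in Appendices A and B.

## 2. Preliminaries

Fix $b\ge2$. All constants may depend on $b$. Put $f(x)=(1-x)^b$, write $f^j$ for its $j$th iterate, and let $w$ be its fixed point in $(0,1)$. Define

$$\sigma^2=w(1-w),\qquad a=\frac{w}{1-w}=(1-w)^{b-1},\qquad \lambda=ba,\qquad \mu=ba^2 .$$

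Evaluating $f$ at $1/(b+1)$ and $\frac12$ gives $1/(b+1)<w<\frac12$. Hence $a<1<\lambda$.

It is known [11, 14] that for $x\in[0,1]$, $f^j(x)\to0$ through even $j$ if $x<w$, and through odd $j$ if $x>w$. Since $f^2(x)\le(bx)^b$, there is then $\delta=\delta(x)>0$ such that

$$f^j(x)\le\exp(-\delta b^{j/2})\quad\text{for all large $j$ of that parity.}\tag{2.1}$$

A *P-game* is played on a complete $b$-ary tree. Each leaf is independently a win for the last player with probability $w$. Let $U(g)$ be 1 if node $g$ is a forced win for the player who moves to $g$, and 0 otherwise. If $g$ has children $g_1,\dots,g_b$, then $U(g)=\prod_i(1-U(g_i))$. Thus $\Pr[U(g)=1]=w$ at every height.

Consider a search of depth $d$ from a node of height $k$. It evaluates the nodes of height $h=k-d$, and we call $h$ the *horizon*. A node of height $h+j$ is said to be at *level* $j$. Let $U_j$ be the true value of such a node and $X_j$ its probability estimate. Thus $X_0\in[0,1]$ is the value of the evaluation function, and

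$$X_{j+1}=\prod_{i=1}^b\bigl(1-X_j^{(i)}\bigr),\tag{2.2}$$

where superscripts refer to the children. The pairs $(U_0,X_0)$ at different nodes are assumed independent and identically distributed. Hence $\mathrm E X_j=f^j(\mathrm E X_0)$.

The choice of move is made among nodes at level $n=d-1$. Let $X'$ and $X''$ be the estimates of two independent such nodes, conditioned to be a forced win and a forced loss respectively. As in [12], the *probability of correct decision* is

$$D=\Pr[X'>X'']+\tfrac12\Pr[X'=X''].$$

The *advantage* is $A_n=D-\frac12$.

Suppose two quantities of mean $w$ are both backed up by (2.2). If their covariance at one level is $r$, then at the next level it is

$$F(r)=\bigl((1-w)^2+r\bigr)^b-w^2 .$$

This polynomial has nonnegative coefficients, is strictly convex on $[0,\sigma^2]$, and fixes $0$ and $\sigma^2$. Also $F'(0)=\mu$. Hence $\mu<1$, and $F^j(r)$ tends to 0 geometrically for $0<r<\sigma^2$. For such $r$ we may define

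$$R(r)=\lim_{j\to\infty}\frac{F^j(r)}{\mu^jr}=\prod_{j\ge0}\frac{F^{j+1}(r)}{\mu F^j(r)} .\tag{2.3}$$

The function $R$ is strictly increasing, and $R(r)\to1$ as $r\to0$. It is an increasing limit of polynomials with nonnegative coefficients, so $\log R(e^s)$ is convex in $s$.

## 3. A Theorem about Probability Estimation

We first hold the evaluation at the horizon fixed and let the number of levels above it grow. Call the evaluation *imperfect* if $U_0$ is not a function of $X_0$.

**Theorem 3.1.** *Let $X_0$ be an imperfect evaluation taking finitely many values in $[0,1]$.*

(a) *Suppose that $\mathrm E X_0=w$, that $c=\operatorname{Cov}(U_0,X_0)>0$, and that $X_0$ takes some value other than $0$ and $1$. Put $v=\operatorname{Var}X_0$. Then as $n\to\infty$,*

$$A_n\sim\frac{cR(c)}{2\sqrt\pi\,\sigma^2\sqrt{vR(v)}}\;\mu^{n/2}.$$

(b) *Suppose that $\mathrm E X_0\ne w$. Then there are $C<\infty$ and $0<\theta<1$, depending on the evaluation, such that for all $n$,*

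$$A_n\le C\theta^n\mu^{n/2}.$$

**Proof.** See Appendix A.

No method of scoring a node from the evaluations below it has advantage of larger order than $\mu^{n/2}$; see (A.1). Part (a) therefore says that probability estimation is within a constant factor of the best procedure, although the individual values need not be correct probabilities. Part (b) says that any error in their mean, however small, costs an exponential factor.

## 4. Counting Squares

### 4.1. The evaluation function

For a node of height $h$, let $\varphi$ be the fraction of its $b^h$ leaves that are wins for the last player. Nau's function is $e_1=\varphi$ for even $h$ and $e_1=1-\varphi$ for odd $h$. Its mean is $w$ in the first case and $1-w$ in the second.

Changing one leaf from a loss to a win changes the conditional expectation of $U$ by $(-a)^h$. So in both cases

$$\operatorname{Var}e_1=\sigma^2b^{-h},\qquad\operatorname{Cov}(U,e_1)=\sigma^2a^h.\tag{4.1}$$

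For $h\le1$, $e_1$ determines $U$, and we exclude these horizons. For $h\ge2$ it is imperfect. Indeed, a node is a win if the $b^{\lceil h/2\rceil}$ leaves of one strategy are favorable, and a loss if the $b^{\lfloor h/2\rfloor}$ leaves of one opposing strategy are unfavorable. These two numbers sum to at most $b^h$, so both outcomes can occur with exactly $b^{\lceil h/2\rceil}$ favorable leaves.

### 4.2. Results about the games

Write $A(k,d)$ for the advantage of a depth $d$ search from height $k$ using $e_1$. For even $h\ge2$ define

$$G_h=\frac{R(\sigma^2a^h)}{\sqrt{R(\sigma^2b^{-h})}} .$$

Since $1/b<a<1$, we have $G_h>1$ and $G_h\to1$. Put $x_0=w^b$ and $x_{i+1}=f^2(x_i)$, and define

$$\kappa=\frac{b-1}{4a}\prod_{i\ge0}\left(\frac{b\,x_i(1-x_i)^{b-1}}{1-(1-x_i)^b}\right)^2 .\tag{4.2}$$

The factors are $1-O(x_i)$, so $0<\kappa<\infty$ by (2.1).

**Theorem 4.1.** *As $k\to\infty$,*

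$$A(k,1)\sim\frac{\mu^{(k-1)/2}}{2\sqrt\pi\,\sigma}.\tag{4.3}$$

*Moreover, uniformly for $1\le d\le k-2$, with $h=k-d$,*

$$\frac{A(k,d)}{A(k,1)}=\begin{cases}G_h+o(1),&\text{if $h$ is even,}\\[4pt]\sqrt{\max\{0,\,1-\kappa\,d\,b^{-h}\}}+o(1),&\text{if $h$ is odd.}\end{cases}\tag{4.4}$$

**Proof.** See Appendix B.

**Corollary 4.2.** *For each odd $h\ge3$ there is $0<\theta<1$ such that for all large $k$,*

$$A(k,k-h)\le\theta^kA(k,1),\qquad\text{whereas}\qquad A(k,k-h-1)>A(k,1).$$

**Proof.** The first statement follows from Theorem 3.1(b) and (4.3). The second follows from (4.4), since $G_{h+1}>1$. ∎

In words, deepening the search has no effect to leading order until the horizon is within $\log_bk+O(1)$ moves of the end. After that, searches with even horizons improve. Searches with odd horizons lose all but a vanishing fraction of the advantage obtainable without lookahead.

### 4.3. Comparison with the Monte Carlo studies

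For $b=2$ the constants are $\mu\approx0.764$, $G_2\approx1.55$, $G_4\approx1.18$ and $\kappa\approx0.311$. Table 1 compares the leading terms in Theorem 4.1 with Nau's simulations at three even horizons.

TABLE 1. Probability of correct decision in binary P-games of height 13

| $d$ | $h$ | Theorem 4.1 | Simulation [12, Table 2] |
|---|---|---|---|
| 1 | 12 | 0.615 | 0.620 |
| 9 | 4 | 0.636 | 0.637 |
| 11 | 2 | 0.679 | 0.677 |

The theorem also suggests why the experiments showed no pathology. The critical depth $b^h/\kappa$ is about 26 for $h=3$ and about 103 for $h=5$. The deepest searches in [12] with these horizons had depths 10 and 8. These figures are only a guide, since (4.4) has no explicit error bound.

## 5. Can the Cure Be Repaired?

Both functions in this section are strictly increasing functions of $e_1$ at each height. Neither changes the decision of a depth 1 search or of a minimax search, and both are imperfect for $h\ge2$.

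### 5.1. Pearl's evaluation function

The function $e_2$ of [12] is $f^h(\varphi)$. It is the probability of a forced win on a fresh board whose squares are independent with the observed frequency $\varphi$. Write $A^{(2)}(k,d)$ for the resulting advantage.

**Theorem 5.1.** *For every sufficiently large $h$, even or odd, there is $0<\theta<1$ such that $A^{(2)}(k,k-h)\le\theta^kA(k,1)$ for all large $k$.*

**Proof.** By Theorem 3.1(b) and (4.3), it suffices to show that $\mathrm E e_2>w$ for large $h$. Put $g_h(s)=f^h(w+s\lambda^{-h})$.

Since $f'(w)=-\lambda$, we have $|f(w+y)-w|\le\lambda|y|(1+C|y|)$ for complex $|y|\le1$. Choose $0<\delta<\frac12$ with $\prod_{i\ge1}(1+2C\delta\lambda^{-i})\le2$. Induction on $j\le h$ then gives $|f^j(w+s\lambda^{-h})-w|\le2\delta\lambda^{j-h}$ for $|s|\le\delta$.

Thus the $g_h$ are uniformly bounded on this disc, and Cauchy's estimates give

$$g_h(s)=w+(-1)^hs+\tfrac12g_h''(0)s^2+O(|s|^3)$$

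for $|s|\le\delta/2$, uniformly in $h$. The same estimate holds for all other real $s$ with $w+s\lambda^{-h}\in[0,1]$, because there $0\le g_h\le1$.

The chain rule gives $g_{h+1}''(0)=f''(w)/\lambda^2-g_h''(0)/\lambda$. Hence $g_h''(0)\to f''(w)/(\lambda^2+\lambda)>0$.

Now take $s=\lambda^h(\varphi-w)$. Then $\mathrm Es=0$, $\mathrm Es^2=\sigma^2\mu^h$ and $\mathrm E|s|^3=O(\mu^{3h/2})$. So $\mathrm Ee_2-w$ is asymptotic to a positive multiple of $\mu^h$. ∎

### 5.2. A rescaled count

Define $e_3=e_1$ at even heights and $e_3=ae_1$ at odd heights, so that $\mathrm Ee_3=w$ at every height. Write $A^{(3)}(k,d)$ for the resulting advantage. For odd $h\ge3$ put

$$G_h=\frac{R(\sigma^2a^{h+1})}{\sqrt{R(\sigma^2a^2b^{-h})}} .$$

**Theorem 5.2.** *As $k\to\infty$, uniformly for $1\le d\le k-2$,*

$$A^{(3)}(k,d)/A(k,1)=G_{k-d}+o(1).$$

*Furthermore $G_2>G_3>G_4>\cdots$, and $G_h\to1$.*

**Proof.** By passing to subsequences, it suffices to treat fixed $h$ and $h\to\infty$. For fixed $h$, use Theorem 3.1(a), (4.1) and (4.3). For $h\to\infty$ we have $G_h\to1$, and Case 2 of the proof of Theorem 4.1 applies.

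Let $h\geq3$ be odd. Since $a^2<1/b$, we have $G_h>G_{h+1}$.

To compare $G_{h-1}$ with $G_h$, consider the convex, strictly increasing function $\log R(\sigma^2e^s)$. Let $I_1$ and $I_2$ be its increments over

$$[\log a^{h+1},\ \log a^{h-1}]\quad\text{and}\quad[\log(a^2b^{-h}),\ \log b^{1-h}].$$

Then $2\log(G_{h-1}/G_h)=2I_1-I_2$. Because $ab>1$, each endpoint of the second interval lies to the left of the corresponding endpoint of the first. Because $b<a^{-2}$, the second interval is less than twice as long as the first. Convexity gives $I_2<2I_1$. ∎

## 6. Summary and Discussion

### 6.1. Why the pathology occurs

The following explanation is informal. If the mean of the evaluation is wrong, the estimates are driven toward 0 and 1 at alternate levels. Two steps of (2.2) applied to small values then give approximately $\prod_i\sum_jx_{ij}$. Apart from normalization and a half step, this is the polymer recursion of [2].

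While the fluctuations are small, this recursion simply averages them, and so reproduces the depth 1 decision. Each round also adds nonlinear terms that carry almost no information about who wins. They accumulate slowly, and after about $b^h/\kappa$ levels they determine the ranking of the moves. If the mean is right, the fluctuations shrink geometrically and the nonlinear terms have a bounded total effect.

### 6.2. Scope of the results

The results are asymptotic in the height of the game, and all the advantages being compared tend to 0. The deterioration with $e_1$ occurs along odd horizons, so it is not monotone in the depth over both parities. We have studied single decisions in P-games, and have not treated complete games or games with dependent siblings.

The proof of Theorem 3.1(b) gives no value for $\theta$. Finding the true rate, and the smallest game in which the pathology appears, remain open problems.

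## Appendix A

Write $\|\cdot\|_p$ for the $L^p$ norm, $Z$ for a standard normal variable, and $\Phi$ for its distribution function. To *standardize* a variable is to subtract its mean and divide by its standard deviation.

Let $(U^*,X^*)$ be an independent copy of $(U_n,X_n)$, and define the centered rank

$$V_n=\tfrac12\mathrm E[\operatorname{sgn}(X_n-X^*)\mid X_n].$$

It is a nondecreasing function of $X_n$, with $\mathrm EV_n=0$ and $|V_n|\le\frac12$.

**Lemma A.1.** (i) $A_n=\mathrm E[U_nV_n]/\sigma^2$.

(ii) *Consider any sequence of searches. Let $\xi$ be the standardization of $X_n$, and let $\eta$ be any standardized variable. If $(\eta,\xi)$ converges in law to a standard bivariate normal pair with correlation $\rho$, then $\mathrm E[\eta V_n]\to\rho/(2\sqrt\pi)$.*

**Proof.** By symmetry, $\mathrm E[U_nU^*\operatorname{sgn}(X_n-X^*)]=0$. Hence

$$\mathrm E[U_nV_n]=\tfrac12\mathrm E[U_n(1-U^*)\operatorname{sgn}(X_n-X^*)]=\sigma^2A_n.$$

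In (ii), the distribution function of $\xi$ converges uniformly to $\Phi$, so $V_n-\Phi(\xi)+\frac12\to0$ uniformly. As $\eta$ is bounded in $L^2$, the limit is $\rho\,\mathrm E[Z\Phi(Z)]=\rho/(2\sqrt\pi)$. ∎

Let $\Pi_j$ be the conditional probability that $U_j=1$, given all the evaluations below the node. By independence, $\Pi_j$ obeys (2.2), as in [16]. Its mean is $w$. If the evaluation is imperfect, then $p=\operatorname{Var}\Pi_0<\sigma^2$, and

$$A_n=\frac{\mathrm E[(\Pi_n-w)V_n]}{\sigma^2}\le\frac{\sqrt{F^n(p)}}{2\sigma^2}=O(\mu^{n/2}).\tag{A.1}$$

This argument applies equally when $X_n$ is replaced by any function of the evaluations.

For a variable $W$ determined by the subtree of a node at level $j$, define a variable at level $j+1$ by

$$LW=-b^{-1/2}\sum_{i=1}^bW^{(i)}.$$

On centered variables, $L$ preserves inner products, and

$$\mathrm E(LW)^4=\tfrac1b\,\mathrm EW^4+3\bigl(1-\tfrac1b\bigr)(\mathrm EW^2)^2.\tag{A.2}$$

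**Lemma A.2.** *Let $Y_0\in[0,1]$ be nonconstant and be backed up by (2.2). Let $m_j$, $v_j$ and $\xi_j$ be the mean, variance and standardization of $Y_j$. Put $z_j=v_j/(1-m_j)^2$ and $\gamma(z)=bz/((1+z)^b-1)$. Then, with $C$ depending only on $b$:*

(i) $v_{j+1}=b\,z_jm_{j+1}^2/\gamma(z_j)$.

(ii) $\mathrm E[\xi_{j+1}LW]=\sqrt{\gamma(z_j)}\,\mathrm E[\xi_jW]$ *for centered $W$.*

(iii) $\|\xi_{j+1}-L\xi_j\|_2\le C\sqrt{z_j}$.

(iv) *If $z_j\le1$ and $\|\xi_j\|_4\le2$, then $\|\xi_{j+1}\|_4\le(19/2)^{1/4}+C\sqrt{z_j}$.*

**Proof.** We have $Y_{j+1}=m_{j+1}\prod_i(1-\sqrt{z_j}\,\xi_j^{(i)})$, which gives (i). Expanding the product gives

$$\xi_{j+1}=\sqrt{\gamma(z_j)}\,L\xi_j+Q,$$

where $Q$ is a linear combination of products of two or more distinct $\xi_j^{(i)}$. Such products are orthogonal to every $LW$, which proves (ii). It follows that $\|\xi_{j+1}-L\xi_j\|_2^2=2-2\sqrt{\gamma(z_j)}=O(z_j)$, which is (iii). For $z_j\le1$ the coefficients in $Q$ are $O(\sqrt{z_j})$, so (iv) follows from (A.2) and independence. ∎

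If $m_0=w$ and $0<v_0<\sigma^2$, then $v_j=F^j(v_0)\le\mu^jv_0R(v_0)$. Summing (iii) gives

$$\|\xi_n-L^{n-J}\xi_J\|_2\le C\sqrt{v_0R(v_0)}\;\mu^{J/2}\qquad(n\ge J).\tag{A.3}$$

**Proof of Theorem 3.1(a).** The hypotheses place $c$, $v$ and $p$ in $(0,\sigma^2)$. Let $\xi_j$ and $\eta_j$ be the standardizations of $X_j$ and $\Pi_j$. Since $\operatorname{Cov}(\Pi_0,X_0)=c$,

$$\mathrm E[\eta_J\xi_J]=\frac{F^J(c)}{\sqrt{F^J(p)F^J(v)}}\longrightarrow\rho=\frac{cR(c)}{\sqrt{pR(p)\,vR(v)}}.$$

For fixed $J$, the central limit theorem applies to $(L^{n-J}\eta_J,L^{n-J}\xi_J)$. By (A.3), this pair is within $O(\mu^{J/2})$ of $(\eta_n,\xi_n)$ in $L^2$. So $(\eta_n,\xi_n)$ is asymptotically normal with correlation $\rho$. Lemma A.1(ii) and (A.1) give $A_n\sim\rho\sqrt{F^n(p)}/(2\sqrt\pi\sigma^2)$, as required. ∎

For part (b) we follow the best prediction of $U_j$ by a nondecreasing function of $X_j$. If it loses almost nothing over many levels, it must become nearly normal. Jain, Koehler, Liu and Mossel [9] use a related idea for message passing with bounded memory. Here near-normality will force $\log X_j$ to be nearly constant (Lemma A.4), which is impossible (Lemma A.5).

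Let $P_j$ be the *isotonic regression* of $U_j$ on $X_j$, that is, the nondecreasing function of $X_j$ closest to $U_j$ in $L^2$. We use its standard properties [4, Chapter 1]:

$$\mathrm E[U_j\mid P_j]=P_j,\qquad \mathrm E[U_j\,g(X_j)]\le\mathrm E[P_j\,g(X_j)]\quad\text{for nondecreasing }g.\tag{A.4}$$

In particular $0\le P_j\le1$ and $\mathrm EP_j=w$. Put $W_j=\mu^{-j/2}(P_j-w)$. By Lemma A.1(i),

$$A_n\le\mu^{n/2}\|W_n\|_2/(2\sigma^2).\tag{A.5}$$

**Lemma A.3.** *If the evaluation is imperfect, there are nonnegative numbers $\varepsilon_j\to0$ and variables $T_{j+1}$ such that, for $q=2,4$,*

$$\|T_{j+1}-LW_j\|_q\le\varepsilon_j\|W_j\|_q,\qquad\|W_{j+1}\|_q\le\|T_{j+1}\|_q,$$

*and*

$$\|T_{j+1}-W_{j+1}\|_2^2\le\|T_{j+1}\|_2^2-\|W_{j+1}\|_2^2 .$$

**Proof.** Put $S=\prod_i(1-P_j^{(i)})$ and $T_{j+1}=\mu^{-(j+1)/2}(S-w)$.

If $g$ is nondecreasing, then $g(X_{j+1})$ is nonincreasing in each $X_j^{(i)}$. In $U_{j+1}=\prod_i(1-U_j^{(i)})$, replace the $U_j^{(i)}$ by $P_j^{(i)}$ one at a time. The other factors are nonnegative, so (A.4), applied conditionally on the other subtrees, gives

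$$\mathrm E[U_{j+1}\,g(X_{j+1})]\le\mathrm E[S\,g(X_{j+1})].$$

Take $g(X_{j+1})=W_{j+1}^{q-1}$. The first part of (A.4) yields $\mathrm EW_{j+1}^q\le\mathrm E[T_{j+1}W_{j+1}^{q-1}]$. Hölder's inequality now gives the second assertion, and expanding the square gives the third.

For $q=2$ the second assertion reads $\operatorname{Var}P_{j+1}\le F(\operatorname{Var}P_j)$. Imperfection gives $\operatorname{Var}P_0<\sigma^2$. Therefore $\|P_j-w\|_4^4\le\operatorname{Var}P_j\to0$.

Finally, $S-w$ equals $-a\sum_i(P_j^{(i)}-w)$ plus multiples of products of two or more independent factors $P_j^{(i)}-w$. These terms have $L^q$ norm $O(\|P_j-w\|_q^2)$. Since $a/\sqrt\mu=b^{-1/2}$, the first assertion follows. ∎

**Lemma A.4.** *Let $l$ run through a sequence of levels. For $i=0,1,2$, let $Y_{l+i}$ be a nondecreasing function of $X_{l+i}$. Suppose that $Y_l$ converges in law to $Z$, and that $Y_{l+1}-LY_l$ and $Y_{l+2}-LY_{l+1}$ tend to $0$ in probability. Then there are real constants $t_l$ such that $\log X_{l+1}+t_l\to0$ in probability.*

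**Proof.** We suppress the dependence on $l$. We use convergence of quantiles in the following form: if the functions $u$ are nondecreasing and $u(Z)$ converges in law to $Z$, then $u(z)\to z$ for every $z$.

*Step 1.* We show that $-\log(1-X_l)$ is asymptotically normal after an affine normalization. Represent it as $q(Z)$, where $q:\mathbb R\to[0,\infty]$ is nondecreasing. Then $Y_l=u(Z)$ with $u(z)\to z$.

For independent copies $Z_1,\dots,Z_b$ we have $-\log X_{l+1}=\sum_iq(Z_i)$. So $-Y_{l+1}=\Psi(Z_1,\dots,Z_b)$, where $\Psi$ is a nondecreasing function of $\sum_iq(Z_i)$.

By hypothesis, $\Psi(z_1,\dots,z_b)\to b^{-1/2}\sum_iz_i$ in Gaussian measure. Since $\Psi$ is nondecreasing in each coordinate and the limit is continuous, the convergence holds at every point. Consequently, for fixed vectors,

$$\sum_iz_i<\sum_iz_i'\quad\text{implies that eventually}\quad\sum_iq(z_i)<\sum_iq(z_i').$$

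In particular, each $q(z)$ is eventually finite, and eventually $q(0)<q(1)$. Put $\tilde q=(q-q(0))/(q(1)-q(0))$.

Varying two coordinates shows that the increment of $\tilde q$ over a fixed interval is eventually smaller than its increment over any fixed longer interval. Compare with the $m$ equal parts of $[0,1]$. An interval shorter than $1/m$ eventually has increment less than $1/m$, and a longer one eventually has increment greater than $1/m$.

Subdividing the interval between $0$ and $z$ now gives $\limsup|\tilde q(z)-z|\le1/m$ for every $m$. Thus $\tilde q(Z)\to Z$.

*Step 2.* By Step 1, $t=-\log X_{l+1}=\sum_i q(Z_i)$ is asymptotically normal after an affine normalization. Step 1 also applies at level $l+1$, since $Y_{l+1}$ converges in law to $Z$. So the same is true of

$$-\log(1-X_{l+1})=\psi(t),\qquad\text{where }\psi(t)=-\log(1-e^{-t}).$$

Represent $t$ as $\tau(Z)$ with $\tau$ nondecreasing, and put $\tau_i=\tau(i)$. After affine normalizations, both $\tau$ and $-\psi\circ\tau$ converge pointwise to the identity. Since $|\psi'(t)|=1/(e^t-1)$ is decreasing,

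$$1+o(1)=\frac{\psi(\tau_2)-\psi(\tau_3)}{\psi(\tau_0)-\psi(\tau_1)}\le\frac{\tau_3-\tau_2}{\tau_1-\tau_0}\cdot\frac{e^{\tau_1}-1}{e^{\tau_2}-1}\le(1+o(1))\,e^{-(\tau_2-\tau_1)}.$$

Hence $\tau_2-\tau_1\to0$. As $(t-\tau_0)/(\tau_2-\tau_1)$ converges in law, $t-\tau_0\to0$ in probability. ∎

The next proof uses a small change of measure, a familiar way to bound fluctuations from below; see Chatterjee [6].

**Lemma A.5.** *Let $X_0$ be nonconstant and finite-valued, with $\mathrm EX_0\ne w$. Let $l\to\infty$ through any sequence of levels of the parity along which $\mathrm EX_l\to0$. Then there are no real constants $t_l$ such that $\log X_l+t_l\to0$ in probability.*

**Proof.** Starting from level 1 if necessary, we may assume that $l$ is even. Then $X=X_l$ is a function of $M=b^l$ independent inputs $y_1,\dots,y_M$. It is affine and nondecreasing in each of them.

*Step 1.* With $H(y)=-y\log y$, we claim that

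$$\sum_iH(y_i)\frac{\partial X}{\partial y_i}\ge H(X).\tag{A.6}$$

This inequality comes from reliability theory [5], and we include a proof. By the chain rule and continuity, it suffices to check it at interior points for the operations $X=\prod y_i$ and $X=1-\prod(1-y_i)$. For the first it is an equality.

For the second, put $s(y)=-\log(1-y)$, so that $s(X)=\sum s(y_i)$. The function $\ell(y)=s(y)/y$ is increasing, so

$$\frac{H(y)}{(1-y)s(y)}=\frac{\ell(1-y)}{\ell(y)}$$

is decreasing. Since $y_i\le X$, this gives $\sum_iH(y_i)/(1-y_i)\ge H(X)/(1-X)$. Multiplying by $1-X$ proves the claim.

When $X>0$, put $\omega_i=(y_i/X)\,\partial X/\partial y_i$, which lies in $[0,1]$. Choose $B>0$ with $H(y)\le By$ on the finite support of the inputs. Then (A.6) gives

$$\sum_i\omega_i\ge-B^{-1}\log X.\tag{A.7}$$

*Step 2.* Suppose that the constants $t_l$ exist. Then $\mathrm EX\ge\frac12e^{-t_l-1}$ eventually. By (2.1), $t_l\ge\delta\sqrt M$ for some $\delta>0$ and all large $l$.

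Let $y^-<y^+$ be the extreme values of an input. For $0\le s\le1$, change the law of every input by moving mass $s/\sqrt M$ from $y^-$ to $y^+$. Write $\mathrm E_s$ for the resulting expectation.

The density of the new product law with respect to the old one has second moment $(1+O(1/M))^M=O(1)$. By the Cauchy–Schwarz inequality, $\log X+t_l\to0$ in probability under these laws too, uniformly in $s$.

Let $\Gamma$ be $\log X+t_l$ truncated to $[-1,1]$. Then $\mathrm E_s\Gamma\to0$ uniformly in $s$. On the other hand,

$$\frac{d}{ds}\mathrm E_s\Gamma=M^{-1/2}\sum_i\mathrm E_s[\Gamma_i^+-\Gamma_i^-],$$

where the superscripts mean that $y_i$ is set to $y^+$ or $y^-$. Every difference in this sum is nonnegative.

Consider the event $|\log X+t_l|\le\frac12$. On it we have $X_i^-\le X\le X_i^+$ and $X_i^+/X_i^-\ge1+(y^+-y^-)\omega_i$. Hence

$$\Gamma_i^+-\Gamma_i^-\ge\min\bigl\{\tfrac12,\ \log(1+(y^+-y^-)\omega_i)\bigr\}\ge\tfrac12(y^+-y^-)\omega_i .$$

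By (A.7), the derivative is at least $(y^+-y^-)\delta/(2B)-o(1)$, uniformly in $s$. Integrating over $[0,1]$ gives a contradiction. ∎

**Proof of Theorem 3.1(b).** If $X_0$ is constant, then $A_n=0$. Otherwise put

$$\alpha_j=(\mathrm EW_j^2)^2,\qquad\beta_j=\mathrm EW_j^4,\qquad\Delta_j=\max\{\alpha_j,\ \beta_j/4\}.$$

Lemma A.3 and (A.2) give, as $j\to\infty$,

$$\alpha_{j+1}\le(1+o(1))\,\alpha_j,\qquad\beta_{j+1}/4\le\bigl(\tfrac78+o(1)\bigr)\Delta_j .\tag{A.8}$$

In particular, $\Delta_{j+1}\le(1+o(1))\Delta_j$.

We claim that for some integer $m\ge2$, $\Delta_{j+m}\le(1-1/m)\Delta_j$ for all large $j$. This makes $\Delta_j$ decay exponentially, and (A.5) then completes the proof.

Suppose the claim is false. For each $m$ there are arbitrarily large $j$ with $\Delta_{j+m}>(1-1/m)\Delta_j$. Choose such a $j=j_m\ge m$ so large that the next $m$ factors $1+o(1)$, each taken to be at least 1, have product at most $1+1/m$. Along this sequence,

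$$\Delta_{j+i+1}/\Delta_{j+i}\to1\quad\text{for each fixed }i\ge0.$$

By (A.8), eventually $\Delta_{j+i+1}=\alpha_{j+i+1}$, and $\alpha_{j+i+1}/\alpha_{j+i}\to1$.

Let $Y_j=W_j/\|W_j\|_2$. The first of these conclusions gives $\mathrm EY_{j+1}^4\le4$. The second, together with Lemma A.3, gives $\|Y_{j+i+1}-LY_{j+i}\|_2\to0$ for each fixed $i$.

Now let $i$ tend to infinity sufficiently slowly with $m$, and put $l=j+i$. Then

$$Y_l-L^{i-1}Y_{j+1},\qquad Y_{l+1}-LY_l,\qquad Y_{l+2}-LY_{l+1}$$

all tend to 0 in $L^2$. We can also choose the parity of $i$ so that $\mathrm EX_{l+1}\to0$.

By Lyapunov's central limit theorem, $Y_l$ converges in law to $Z$. Lemma A.4 therefore applies, and its conclusion contradicts Lemma A.5. ∎

## Appendix B

In this appendix $X_0$ is $e_1$ or $e_3$, and $\xi_j$ is the standardization of $X_j$. Let $N_j$ be the standardization of $e_1$ applied directly to a node at level $j$. The value of $e_1$ at a node is 1 minus its average over the children, so $N_{j+1}=LN_j$. Also $N_0=\xi_0$. Recall that $n+h=k-1$.

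**Lemma B.1.** *As $h\to\infty$, uniformly in $n\geq0$,*

$$A_n=\sigma^{-1}\mu^{(k-1)/2}\bigl(\mathrm E[N_nV_n]+o(1)\bigr).$$

**Proof.** Let $p_h$ be the variance of $\mathrm E[U\mid\varphi]$ for a node of height $h$. We first show that $p_h\sim\sigma^2\mu^h$.

For a node of height $i\ge2$, consider the conditional probability of $U=1$ given $e_1$ at all its descendants of height 2. It obeys (2.2) and has variance $F^{i-2}(p_2)=O(\mu^i)$. Let $\eta_i$ be its standardization. The conditioning determines $\varphi$, so at height $h$,

$$\mathrm E[U\mid\varphi]-w=\sqrt{F^{h-2}(p_2)}\;\mathrm E[\eta_h\mid\varphi].$$

Fix $J\geq 2$. By (A.3), $\eta_h$ is within $O(\mu^{J/2})$ of $L^{h-J}\eta_J$ in $L^2$. By symmetry,

$$\mathrm E[L^{h-J}\eta_J\mid\varphi]=\pm b^{(h-J)/2}\,\mathrm E[\eta_J\mid\varphi],$$

where $\eta_J$ on the right is computed from one block of $b^J$ leaves.

Given $\varphi$, that block is a sample without replacement from the $b^h$ leaves. Let the polynomial $Q(x)$ be the expectation of $\eta_J$ when the leaves are independent with frequency $x$, so that $Q(w)=0$. Comparing with sampling with replacement gives

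$$\mathrm E[\eta_J\mid\varphi]=Q(\varphi)+O_J(b^{-h})=Q'(w)(\varphi-w)+O_J\bigl((\varphi-w)^2+b^{-h}\bigr).$$

The last error has $L^2$ norm $O_J(b^{-h})$. Let $h\to\infty$ and then $J\to\infty$. We find that $\mathrm E[U\mid\varphi]-w$ is within $o(\mu^{h/2})$ of a multiple of $N_0$. By (4.1), its orthogonal projection on $N_0$ is $\sigma\mu^{h/2}N_0$. Hence $p_h\sim\sigma^2\mu^h$.

Now return to horizon $h$. We have

$$\operatorname{Var}\Pi_n\le\mu^np_hR(p_h)=(1+o(1))\,\sigma^2\mu^{k-1}.$$

Also $\mathrm E[\Pi_nN_n]=\mathrm E[U_nN_n]=\sigma\mu^{(k-1)/2}$ by (4.1). Therefore

$$\|\Pi_n-w-\sigma\mu^{(k-1)/2}N_n\|_2=o(\mu^{k/2}),$$

and the lemma follows from the equality in (A.1). ∎

**Lemma B.2.** *Let $X_0=e_1$, let $h\to\infty$ through odd values, and suppose $\kappa nb^{-h}\to\tau<1$. Then $(N_n,\xi_n)$ converges in law to a standard bivariate normal pair with correlation $\sqrt{1-\tau}$.*

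**Proof.** Use the notation of Lemma A.2. The means $m_j=f^j(1-w)$ do not depend on $h$, and $m_{2i+1}=x_i$.

Put $\rho_j=\mathrm E[N_j\xi_j]$. Then $\rho_0=1$, and Lemma A.2(i) and (ii) give

$$\rho_{j+1}=\sqrt{\gamma(z_j)}\,\rho_j,\qquad z_{j+1}=\frac{b\,z_j}{\gamma(z_j)}\left(\frac{m_{j+1}}{1-m_{j+1}}\right)^2 .$$

The factor $\gamma$ cancels in $\rho_j^2z_j$. Thus $\rho_j^2z_j=b^{-h}\zeta_j$, where

$$\zeta_0=\frac1a,\qquad\zeta_{j+1}=b\left(\frac{m_{j+1}}{1-m_{j+1}}\right)^2\zeta_j .$$

The ratio $\zeta_{2i+2}/\zeta_{2i}$ is the $i$th factor of the product in (4.2). Hence $\zeta_{2i}\to4\kappa/(b-1)$, while $\zeta_{2i+1}\to0$. So the $\zeta_j$ are bounded, and

$$\frac{b-1}{2}\,b^{-h}\sum_{j<n}\zeta_j\to\tau .$$

Since $\gamma(z)=1-\frac{b-1}2z+O(z^2)$,

$$\rho_{j+1}^2=\rho_j^2-\frac{b-1}{2}\,b^{-h}\zeta_j\,(1+O(z_j)).\tag{B.1}$$

As long as $\rho_j^2\ge(1-\tau)/2$, we have $z_j=O(b^{-h})$. Summing (B.1) then gives $\rho_{j+1}^2\ge1-\tau-o(1)$, uniformly for $j<n$. By induction, $\max_{j\le n}z_j=O(b^{-h})$, and $\rho_n^2\to1-\tau$.

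If $\tau=0$, then $\|\xi_n-N_n\|_2\to0$, and the binomial central limit theorem finishes the proof.

If $\tau>0$, then eventually $n\ge h$. We have $N_n=L^hN_{n-h}$, and Lemma A.2(iii) gives

$$\|\xi_n-L^h\xi_{n-h}\|_2=O(hb^{-h/2}).$$

Since $\|\xi_0\|_4\to3^{1/4}$, Lemma A.2(iv) gives $\|\xi_j\|_4\le2$ for all $j\le n$ when $h$ is large. The fourth moments of the $N_j$ are bounded too. Lyapunov's theorem applied to $(L^hN_{n-h},L^h\xi_{n-h})$ completes the proof. ∎

**Lemma B.3.** *Let $X_0=e_1$, let $h\to\infty$ through odd values, and suppose $\liminf\kappa nb^{-h}\ge1$. Then $\mathrm E[N_nV_n]\to0$.*

**Proof.** Fix $0<\varepsilon<1$ and put $J=\lfloor(1-\varepsilon)b^h/\kappa\rfloor$. Eventually $J<n$.

The rank $V_n$ is a function of the $M=b^{n-J}$ independent copies of $\xi_J$ below the node. For one of these copies define

$$\chi(\xi_J)=(-1)^{n-J}\sqrt M\;\mathrm E[V_n\mid\xi_J].$$

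The function $\chi$ is nondecreasing and is the same for each copy. Extend it to a nondecreasing function on $\mathbb R$.

The $M$ conditional expectations are projections of $V_n$ onto mutually orthogonal subspaces. Hence $\|\chi(\xi_J)\|_2\le\|V_n\|_2\le\frac12$. Since $N_n=L^{n-J}N_J$, we also have

$$\mathrm E[N_nV_n]=\mathrm E[N_J\,\chi(\xi_J)].$$

By Lemma B.2 and Skorokhod's representation, we may suppose that $(N_J,\xi_J)\to(N,Z)$ almost surely, where $(N,Z)$ is standard bivariate normal with correlation $\sqrt\varepsilon$. The second moments agree, so $N_J\to N$ in $L^2$.

Monotonicity and the $L^2$ bound make the functions $\chi$ eventually bounded on each compact interval. By Helly's theorem, every subsequence has a further subsequence along which $\chi(\xi_J)\to\chi_\infty(Z)$ almost surely, for some nondecreasing $\chi_\infty$. The $L^2$ bound makes this convergence weak in $L^2$ as well. Along that subsequence,

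$$|\mathrm E[N_nV_n]|\to|\mathrm E[N\chi_\infty(Z)]|=\sqrt\varepsilon\,|\mathrm E[Z\chi_\infty(Z)]|\le\tfrac12\sqrt\varepsilon .$$

Since $\varepsilon$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 4.1.** For $d=1$ we have $n=0$ and $\xi_0=N_0$. Lemmas A.1(ii) and B.1 give (4.3).

To prove (4.4) uniformly, it suffices to show that every sequence of pairs $(k,d)$ with $k\to\infty$ has a subsequence along which it holds. We may therefore assume that one of the following cases occurs.

*Case 1. $h$ is constant.* If $h$ is even, substitute (4.1) into Theorem 3.1(a) and divide by (4.3). The limit is $G_h$.

If $h$ is odd, Theorem 3.1(b) shows that the ratio is at most $o(1)$. It is also nonnegative. Indeed, $U_n$ and $V_n$ are monotone in the same direction in each of the independent leaves, and such variables have nonnegative covariance by Harris's inequality [8]. The square root in (4.4) is eventually 0, so (4.4) holds.

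*Case 2. $h\to\infty$ and $\mathrm EX_0=w$.* This covers $e_1$ with $h$ even, and also $e_3$. Here $\operatorname{Var}X_0\to0$, so (A.3) with $J=0$ gives $\|\xi_n-N_n\|_2\to0$. By Lemmas A.1(ii) and B.1 the ratio tends to 1, as does $G_h$.

*Case 3. $h\to\infty$ through odd values, and $\kappa db^{-h}\to\tau\in[0,\infty]$.* By Lemma B.1 and (4.3), the ratio is $2\sqrt\pi\,\mathrm E[N_nV_n]+o(1)$. If $\tau<1$, it tends to $\sqrt{1-\tau}$ by Lemmas B.2 and A.1(ii). If $\tau\ge1$, it tends to 0 by Lemma B.3. ∎
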